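\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}

\title{Between Indivisible and Divisible Coflows:\\ How Many Cores Does a Coflow Need in a Heterogeneous Parallel Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a parallel network with $m$ cores and $N$ servers on each side, an indivisible coflow must stay on one core, whereas a divisible coflow may use all of them. This paper asks how many cores a coflow needs in order to come within a factor $\lambda$ of the divisible optimum. For $m\le N$, we determine the worst-case answer up to an absolute constant, for every $\lambda$ above an absolute constant and every bound $b$ on the number of flows that a coflow has at one port. The answer is the same for the makespan and for the total weighted completion time with release times, and a randomized polynomial-time algorithm attains it. For $b=1$, constant $\lambda$ and $\sqrt{\log N}\le m\le N$, it is $\Theta(\log m+\sqrt{\log N})$. For $b=1$, constant $\lambda$ and $m\ge\log^2N$ identical cores, it is only $\Theta(1+\sqrt{\log N/\log m})$. For arbitrary coflows and speeds, we also show that $O(\sqrt{\log N})$ cores per coflow suffice to come within a constant factor of the best indivisible schedule in expected polynomial time. For the makespan, $(\log N)^{1/10-\epsilon}$ cores do not suffice for this task unless NP has randomized quasi-polynomial algorithms.
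\end{abstract}

\section{Introduction}\label{sec:intro}
A large data center often runs several generations of switching fabric side by side~\cite{Huang}. Each fabric is a \emph{network core} with its own link speed. The traffic consists of \emph{coflows}, which are groups of flows that count as finished only when all their members are~\cite{CS}. Chen~\cite{Chen22} formulated two scheduling problems for such a network. An \emph{indivisible} coflow sends all its flows through one core. A \emph{divisible} coflow chooses a core separately for each flow. He obtained the approximation ratios $O(m(\log m/\log\log m)^2)$ and $O(\log m/\log\log m)$, respectively.

These problems are the two ends of a scale. Call the largest number of cores used by any one coflow the \emph{width} of a schedule. A small width is desirable, because a coflow must be coordinated across all the cores it uses and is delayed by a fault in any of them. This paper asks how much width is needed to recover the benefit of divisibility.

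Three obstacles force a large width. First, a coflow with many flows at one port needs several cores to send them in parallel. Second, a coflow with flows of very different sizes needs cores of very different speeds. Third, a coflow chooses one set of cores for all its ports, and this set may be crowded at one of them. We show that these obstacles account for the entire cost. The first two multiply, while the third is paid only once, however many different speeds there are.

\subsection{Related Work}
Huang \textit{et al.}~\cite{Huang} gave an $O(m)$-approximation for a single divisible coflow. After~\cite{Chen22}, Chen stated constant ratios for a preemptive formulation~\cite{Chen23}. With each flow kept on one core, he recently obtained ratio $3$ for the makespan and $32$ for the total weighted completion time~\cite{Chen26}. None of these algorithms limits the width.

The indivisible makespan problem is vector scheduling with $2N$ coordinates~\cite{CK}. It has an $O(\log N/\log\log N)$-approximation~\cite{HS}. Sandeep~\cite{Sandeep} showed that ratio $(\log N)^{1-\epsilon}$ is impossible unless NP has randomized quasi-polynomial algorithms. Limits on the number of machines per job have been studied for scalar jobs~\cite{KSV}. We know of no earlier work on the width of coflow schedules.

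Several of our tools come from earlier work. Grouping cores by geometrically increasing total speed is a form of the machine smoothing of Im \textit{et al.}~\cite{IKPS}. Median rounding and batching follow Chudak and Shmoys~\cite{ChS} and Li~\cite{Li}, as in~\cite{Chen22}. Passing overflow through shrinking tables to a small reserve comes from multilevel hashing~\cite{BK} and hashing with a stash~\cite{KMW}.

The closest analogue of our square-root terms is due to Yeo~\cite{Yeo}. He showed that cuckoo hashing of $n$ items fails with probability at most $\epsilon$ when $O(1+\sqrt{\log(1/\epsilon)/\log n})$ hash functions are used, and proved a matching bound for hashing. This corresponds to unit flows at a single port of identical cores. In our problem the speeds differ, both ports of a flow must agree on its core, and the lower bounds must hold against a scheduler that sees the whole instance. To make two ports agree we use overlapping majorities, as in the two-out-of-three hashing of Amossen and Pagh~\cite{AP}.

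\subsection{Our Contributions}
Let $\OPT_D$ be the least cost of a schedule of width at most $D$. The cost is either the makespan or the total weighted completion time with arbitrary release times. Suppose that each coflow has at most $b$ flows at any port. For $\lambda\ge4$, define
\begin{equation}\label{eq:W}
h(x)=\sqrt{\frac{x\log N}{\lambda\log\lambda}},\qquad
K=1+\frac{\log\lceil m/b\rceil}{\log\lambda},\qquad
W=\min\left\{1+\frac m\lambda,\ \Bigl(1+\frac b\lambda\Bigr)K+h(b)\right\}.
\end{equation}
All our algorithms are randomized and run in expected polynomial time, and their outputs always meet the stated bounds. Asymptotic notation hides absolute constants only.
\begin{itemize}
\item For arbitrary speeds, we find a schedule of width $O(W)$ and cost $O(\lambda)\OPT_m$ (Theorem~\ref{thm:main}). For $m\le N$, this width is optimal in the worst case, regardless of running time (Theorem~\ref{thm:tight}).
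\item For $m\ge(b\log N)^2$ identical cores, the optimal width is of order
\[
W_{\rm id}=1+\frac b\lambda+\sqrt{\frac{b\log N}{\lambda\log m}}
\]
(Theorems~\ref{thm:peel} and~\ref{thm:tight}). On any $m\ge2$ identical cores, width three gives cost $O(b(1+\log N/\log m))\OPT_m$.
\item For arbitrary coflows and speeds, we find a schedule of width $O(1+h(1))$ and cost $O(\lambda)\OPT_1$ (Theorem~\ref{thm:peel}). For every $D\ge\log(Nm)$, we find one of width at most $D$ and cost $O(1)\OPT_D$ (Corollary~\ref{cor:true}).
\item Unless NP has randomized quasi-polynomial algorithms, no efficient algorithm achieves width $\omega$ and makespan $\lambda\OPT_1$ with $\lambda\omega^2\le(\log N)^{1/5-\epsilon}$ (Theorem~\ref{thm:hard}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:pre} fixes the model and collects standard tools. Section~\ref{sec:cascade} gives the main algorithm. Section~\ref{sec:peel} gives a second algorithm, for identical cores and for the comparison with indivisible schedules. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:results} compares the results with earlier ones, and Section~\ref{sec:end} lists open cases.

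\section{Notation and Preliminaries}\label{sec:pre}
The network has $m$ cores with speeds $s_1\ge\dots\ge s_m>0$. Each core is a non-blocking switch on the same $N\ge2$ input ports and $N$ output ports. We write $s(M)$ for the total speed of a set $M$ of cores. Logarithms are to base two unless indicated.

A coflow $f\in\mathcal F$ has a weight $w_f>0$, a release time $r_f\ge0$ and a nonempty set of flows. A flow $e=(i,j,f)$ carries $d_e>0$ units of data from input $i$ to output $j$. Let $E_p$ be the set of flows at port $p$, and let $E_{pf}$ be those among them that belong to $f$. The instance has \emph{degree} at most $b$, where $1\le b\le N$, if $|E_{pf}|\le b$ for all $p$ and $f$. The \emph{load} of a set of flows at $p$ is the total size of its members in $E_p$.

A schedule assigns each flow to one core. At any time, core $k$ transmits a matching of released flows at rate $s_k$. Preemption is allowed. The completion time $C_f$ is the time at which the last flow of $f$ finishes. The \emph{cost} is either $\max_fC_f$, with all release times zero, or $\sum_fw_fC_f$, with arbitrary release times. Thus $\OPT_1$ is the indivisible optimum and $\OPT_m$ is the divisible optimum.

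By the Birkhoff--von Neumann decomposition, core $k$ can finish a set of released flows in time equal to their largest port load divided by $s_k$. To bound the makespan, it therefore suffices to bound loads. We also use the following three facts.

\begin{lem}[Chernoff bound]\label{lem:chernoff}
Let $Y_1,Y_2,\ldots$ be finitely many random variables in $[0,A]$. Suppose that the expectation of $Y_i$, given the earlier variables, is at most a constant $\mu_i$. If $\sum_i\mu_i\le\mu\le V$, then $\Pr[\sum_iY_i\ge V]\le(\mathrm e\mu/V)^{V/A}$.
\end{lem}

\begin{lem}[{\cite[Theorem 3.3]{Chen26}}]\label{lem:round}
Suppose that flows of size at most $1$ are assigned fractionally to unit-speed cores, with load at most $\Lambda$ at every port of every core, where $\Lambda\ge1$. Then an integral assignment within the same support and with loads at most $\Lambda+2$ can be found in polynomial time.
\end{lem}

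\begin{lem}\label{lem:merge}
For an integer $q\ge1$, the $\lceil m/q\rceil$ fastest cores alone admit a schedule of cost at most $q\OPT_m$.
\end{lem}
\begin{proof}
Move the flows of core $k$ to core $\lceil k/q\rceil$, which is at least as fast. Stretch the time axis by $q$. In each interval in which the original schedule is constant, every core runs its at most $q$ matchings one after another.
\end{proof}

\section{Approximation Algorithm for Bounded-Width Coflow Scheduling}\label{sec:cascade}
Fix $\lambda\ge4$ and a benchmark width $D$, and put $\gamma=\sqrt\lambda\ge2$. We first treat the makespan. Round every speed down to a power of two. This at most doubles $\OPT_D$ for either objective, and we work with the rounded speeds from now on.

Let $S(v)$ be the total speed of the cores of speed at least $v$. Put $\sigma_1=s_1$, and let $\sigma_{l+1}$ be the largest core speed $v$ with $S(v)>\gamma S(\sigma_l)$, as long as one exists. This defines \emph{levels} $l=1,\dots,\kappa$. With $\sigma_0=\infty$ and $\sigma_{\kappa+1}=0$, let
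\[
M_l=\{k:\sigma_{l+1}<s_k\le\sigma_l\},\qquad P_l=\{k:\sigma_l\le s_k<\sigma_{l-1}\},\qquad c_l=s(P_l).
\]
The \emph{groups} $M_l$ will describe the benchmark schedule, and the \emph{pools} $P_l$ will carry ours. We regard a core $k\in P_l$ as $s_k/\sigma_l$ virtual cores of speed $\sigma_l$, called \emph{lanes}. Level $l$ thus has $n_l=c_l/\sigma_l$ lanes. The definitions give $\sigma_{l+1}\le\sigma_l/2$ and $c_{l+1}\ge(\gamma-1)S(\sigma_l)$, and hence
\begin{equation}\label{eq:levels}
c_l\ge S(\sigma_l)/2,\qquad s(M_1\cup\dots\cup M_l)\le\gamma S(\sigma_l),\qquad c_{l+1}\ge c_l,\qquad n_{l+1}\ge\gamma n_l .
\end{equation}
The algorithms store only the lanes that they sample or load, so a large $n_l$ does not affect polynomial running time.

For a target makespan $T$, let $\LP(T)$ be the following system in nonnegative variables.
\begin{subequations}\label{lp}
\begin{align}
&\textstyle\sum_l x_{el}=1 &&\forall e,\label{lp:a}\\
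&x_{el}=0 &&\forall e,l\text{ with }d_e>\sigma_lT,\label{lp:b}\\
&\textstyle\sum_{e\in E_p}d_ex_{el}\le s(M_l)T &&\forall p,l,\label{lp:c}\\
&\textstyle\sum_{e\in E_{pf}}d_ex_{el}\le z_{fl}\sigma_lT &&\forall p,f,l,\label{lp:d}\\
&x_{el}\le z_{fl} &&\forall l,f\text{ and flows $e$ of $f$},\label{lp:e}\\
&\textstyle\sum_l z_{fl}\le D &&\forall f.\label{lp:f}
\end{align}
\end{subequations}
A schedule of width at most $D$ and makespan at most $T$ gives a solution. In it, $x_{el}$ indicates that $e$ uses a core of $M_l$, and $z_{fl}$ counts the cores of $M_l$ used by $f$.

Take any solution, and scale the flow sizes so that $T=1$. The \emph{level} $\ell(e)$ of a flow is the largest $l$ with $\sum_{l'\ge l}x_{el'}\ge1/2$. Define
\[
\beta_{fl}=\frac1{\sigma_l}\max_p\sum_{e\in E_{pf}:\,\ell(e)\ge l}d_e,\qquad B=\min\{b,2D\}.
\]

\begin{lem}\label{lem:median}
The following statements hold.
\begin{enumerate}
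\item[(i)] Every flow satisfies $d_e\le\sigma_{\ell(e)}$.
\item[(ii)] The flows of level $l$ have load at most $4\gamma c_l$ at every port.
\item[(iii)] Every coflow satisfies $\beta_{fl}\le B$ for all $l$, and $\sum_l\beta_{fl}\le4D$.
\item[(iv)] If $D=1$, all flows of a coflow have the same level.
\end{enumerate}
\end{lem}
\begin{proof}
Since $x_{e\ell(e)}>0$, constraint~\eqref{lp:b} gives (i). A flow of level $l$ has $\sum_{l'\le l}x_{el'}\ge1/2$. By~\eqref{lp:c} and~\eqref{eq:levels}, the load in (ii) is at most $2s(M_1\cup\dots\cup M_l)\le4\gamma c_l$.

Statement (i) implies $\beta_{fl}\le b$. A flow with $\ell(e)\ge l$ has $\sum_{l'\ge l}x_{el'}\ge1/2$, so~\eqref{lp:d} yields
\[
\beta_{fl}\le2\sum_{l'\ge l}z_{fl'}\frac{\sigma_{l'}}{\sigma_l}\le2\sum_{l'\ge l}2^{l-l'}z_{fl'}.
\]
Together with~\eqref{lp:f}, this proves (iii). If $D=1$, constraints~\eqref{lp:a}, \eqref{lp:e} and~\eqref{lp:f} force $x_{el}=z_{fl}$ for every flow $e$ of $f$, which proves (iv).
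\end{proof}

The algorithm lets each coflow sample a few lanes at each level. Flows that find no room move to a faster level. Faster cores can absorb many flows of a slow level, so failures at slow levels are easy to repair. The part of the sample size that depends on $N$ can therefore decrease geometrically from level to level.

Put $H=\lceil B/\lambda+h(B)\rceil$. Level $l$ is \emph{small} if $P_1\cup\dots\cup P_l$ has at most $H$ cores, and \emph{large} otherwise. Suppose that there is a large level, and let $l^*$ be the first one. The $H$ fastest cores form the \emph{reserve}. They all have speed at least $\sigma_{l^*}$, and we cut them a second time, into lanes of speed $\sigma_{l^*}$. If $R$ is their total speed, then
\begin{equation}\label{eq:reserve}
S(\sigma_{l^*})\ge R\ge H\sigma_{l^*},\qquad R\ge\frac Hm\sum_ks_k,\qquad n_{l^*}\ge\frac H2.
\end{equation}
For a large level $l=l^*+t$, define an overflow allowance $V_l$ and two sampling parameters by
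\[
V_l=\begin{cases}\lambda R,&t\le1,\\ \gamma c_{l-1},&t\ge2,\end{cases}\qquad
g_l=\frac{16(t+4)H}{2^{t}},\qquad
u_l=g_l+2\log_\gamma\max\Bigl\{1,\frac{15\gamma c_l}{V_l}\Bigr\}.
\]
For $t\ge2$, we have $c_{l-1}=n_{l-1}\sigma_{l-1}\ge\gamma^{t-1}H\sigma_l$. For $t\le1$, we have $R\ge H\sigma_l$. In both cases
\begin{equation}\label{eq:V}
V_l\ge2^{t-2}\lambda H\sigma_l.
\end{equation}
A lane of speed $\sigma$ is \emph{open} for a flow if its current loads at both ports of the flow are at most $80\lambda\sigma$.

\begin{algorithm}[ht]
\caption{cascade-list-scheduling}\label{alg:cascade}
\begin{algorithmic}[1]
\STATE offer every flow $e$ to level $\ell(e)$
\FOR{each large level $l$, in decreasing order of $l$}
  \FOR{each coflow $f$}
    \STATE sample a uniformly random set of $a_{fl}=\min\{n_l,\lceil u_l+\beta_{fl}/\lambda\rceil\}$ lanes of level $l$
    \STATE put each flow of $f$ offered to $l$, in turn, on an open sampled lane; reject it if there is none
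  \ENDFOR
  \STATE if the rejected flows have load greater than $V_l$ at some port, restart the algorithm
  \STATE offer the rejected flows to level $l-1$ if $l\ge l^*+2$, and to the reserve otherwise
\ENDFOR
\STATE put each flow offered to a small level or to the reserve on the first open lane there
\end{algorithmic}
\end{algorithm}

In a run that has not restarted, the load offered at any port is at most $5\gamma c_l$ for level $l$ and at most $2\lambda R$ for the reserve. In either case it is less than $40\lambda$ times the total speed of the lanes concerned. Fewer than half of these lanes can then exceed the threshold at a given port, so some lane is open for every flow. Hence line 10 always succeeds, and a coflow with $a_{fl}=n_l$ suffers no rejection at level $l$.

\begin{lem}\label{lem:fail}
A run of Algorithm~\ref{alg:cascade} finishes without restarting with probability at least $1/2$.
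\end{lem}
\begin{proof}
Condition on the run up to the start of level $l=l^*+t$. The flows offered to this level are now fixed. Consider a coflow $f$ with $a=a_{fl}<n_l$, just before it draws its sample. Call a lane \emph{busy} at $p$ if its load at $p$ exceeds $40\lambda\sigma_l$ at this moment. At most $5\gamma n_l/(40\lambda)=n_l/(8\gamma)$ lanes are busy at a port. For a flow $e$ of $f$, at most a fraction $1/(4\gamma)$ of the lanes are therefore busy at one of its ports.

Suppose that $e$ is rejected. Every sampled lane is then either busy at a port of $e$, or has received more than $40\lambda\sigma_l$ from $f$ itself at such a port. All flows offered to level $l$ have level at least $l$, so at most $2\beta_{fl}/(40\lambda)\le a/2$ lanes are of the second kind. At least $a/2$ sampled lanes are thus busy. This has conditional probability at most
\[
2^a(4\gamma)^{-a/2}=\gamma^{-a/2}\le\gamma^{-u_l/2}.
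\]

Fix a port, and let $Y_f\in[0,B\sigma_l]$ be the rejected load of $f$ there. Lemma~\ref{lem:chernoff} applies with
\[
\mu=5\gamma c_l\,\gamma^{-u_l/2}\le\tfrac13V_l\,\gamma^{-g_l/2}.
\]
By~\eqref{eq:V}, we have $g_lV_l/\sigma_l\ge4(t+4)\lambda H^2$. Since $H\ge h(B)$, it follows that
\[
\Pr\Bigl[\sum_fY_f\ge V_l\Bigr]\le\gamma^{-g_lV_l/(2B\sigma_l)}\le2^{-(t+4)H^2\lambda\log\lambda/B}\le N^{-(t+4)}.
\]
The sum over the $2N$ ports and all $t\ge0$ is at most $4N^{-3}\le1/2$.
\end{proof}

\begin{lem}\label{lem:width}
The schedule found by Algorithm~\ref{alg:cascade} has makespan at most $162\lambda T$. Its width is
\[
O\Bigl(1+\frac D\lambda+\frac{\log m}{\log\lambda}+h(D)\Bigr).
\]
If $D=m$, its width is also $O((1+b/\lambda)K+h(b))$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:median}(i), a flow placed on a lane of speed $\sigma$ has size at most $\sigma$. The final loads of that lane are therefore at most $(80\lambda+1)\sigma$. A core belongs to at most one pool and possibly to the reserve, which gives the makespan bound.

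If every level is small, the width is at most $H$. Otherwise the small pools lie inside the reserve, and $f$ uses at most
\[
H+\sum_{l\ge l^*}(1+u_l+\beta_{fl}/\lambda)
\]
cores. Put $Q=1+\log_\gamma(m/H)$. The quantity $S(\sigma_l)$ grows by a factor greater than $\gamma$ at each level, so~\eqref{eq:reserve} shows that there are at most $Q$ large levels.

We next bound $\sum_lu_l$. First, $\sum_lg_l\le160H$. For $t\le1$, we have $15\gamma c_l/V_l\le15m/H$. For $t\ge2$, this ratio equals $15c_l/c_{l-1}\ge1$. The factors $c_l/c_{l-1}$ telescope to $c_\kappa/c_{l^*+1}\le2m/H$. Hence $\sum_lu_l=O(H+Q)$. By Lemma~\ref{lem:median}(iii), the width is
\[
O\bigl(H+Q+\min\{D,BQ\}/\lambda\bigr).
\]
The first bound follows from $B\le2D$. For the second, $H\ge B/\lambda$ gives $Q\le3+2\log(m/B)/\log\lambda$. This is at most $3K$ when $B=\min\{b,2m\}$.
\end{proof}

\subsection{An extension for Total Weighted Completion Time}
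The next lemma handles both objectives and preserves the width.

\begin{lem}\label{lem:batch}
Let $\alpha\ge1$. Suppose that, for every subset of the coflows, any solution of $\LP(T)$ can be turned in expected polynomial time into a schedule of width at most $\omega$ and makespan at most $\alpha T$, ignoring release times. Then a schedule of width at most $\omega$ and cost $O(\alpha)\OPT_D$ can be found in expected polynomial time.
\end{lem}
\begin{proof}
Let $\tau_0=\min_ed_e/s_1$ and $\tau_t=2^t\tau_0$. Let $L$ be the first index with $\tau_L\ge\max\{\max_fr_f,\sum_ed_e/s_1\}$. The system $\LP(\tau_L)$ is feasible, because all flows can use level~1. For the makespan, round the first feasible $\LP(\tau_t)$, which has $\tau_t\le2\OPT_D$.

For the total weighted completion time, introduce variables $y_{ft}\in[0,1]$ for $0\le t\le L$. Require $y_{fL}=1$, and $y_{ft}=0$ when $r_f>\tau_t$. For each $t$, take a separate copy of $\LP(\tau_t)$. In it, replace the right side of~\eqref{lp:a} by $y_{ft}$, where $f$ is the coflow of $e$, and the right side of~\eqref{lp:f} by $Dy_{ft}$. Minimize $\sum_fw_f\bar C_f$, where
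\[
\bar C_f=\tau_0+\sum_{t<L}\tau_t(1-y_{ft}).
\]
A schedule of width at most $D$ gives a solution in which $y_{ft}$ indicates $C_f\le\tau_t$ for $t<L$. This solution has $\bar C_f\le2C_f$, so the minimum is at most $2\OPT_D$.

In an optimal solution, let $q(f)$ be the first $t$ with $y_{ft}\ge1/2$. Then $r_f\le\tau_{q(f)}\le2\bar C_f$. For each coflow with $q(f)=t$, divide its variables in copy $t$ by $y_{ft}$. This gives a solution of $\LP(2\tau_t)$ for these coflows. Round it, and run the resulting schedule during $[2\alpha\tau_t,4\alpha\tau_t]$. These intervals do not overlap and respect the release times. Each coflow belongs to one batch, and $C_f\le8\alpha\bar C_f$.
\end{proof}

\begin{thm}\label{thm:main}
For arbitrary speeds, every $\lambda\ge4$ and either objective, the following schedules can be found in expected polynomial time.
\begin{enumerate}
\item[(a)] For degree at most $b$: width $O(W)$ and cost $O(\lambda)\OPT_m$.
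\item[(b)] For arbitrary coflows and any $D\ge1$: width $O(1+D/\lambda+\log m/\log\lambda+h(D))$ and cost $O(\lambda)\OPT_D$.
\end{enumerate}
\end{thm}
\begin{proof}
Lemmas~\ref{lem:fail}--\ref{lem:batch} give (b), and they give (a) when the second term attains the minimum in~\eqref{eq:W}. Otherwise, keep only the $\lceil m/\lceil\lambda\rceil\rceil$ fastest cores. Run the divisible case of the algorithm on them with parameter $4$ in place of $\lambda$, and apply Lemma~\ref{lem:merge}.
\end{proof}

\begin{cor}\label{cor:true}
For arbitrary coflows and speeds, and every $D\ge\log(Nm)$, a schedule of width at most $D$ and cost $O(1)\OPT_D$ can be found in expected polynomial time.
\end{cor}
\begin{proof}
The width in Theorem~\ref{thm:main}(b) is at most $C(1+D/\lambda+D/\log\lambda+D/\sqrt\lambda)$ for an absolute constant $C$. For a sufficiently large constant $\lambda$, this is at most $C+D/2$, which suffices when $D\ge2C$. If $D<2C$, then $m=O(1)$. We then use only the fastest core and apply Lemma~\ref{lem:merge}.
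\end{proof}

\section{Approximation Algorithm for Coflows on a Single Level}\label{sec:peel}
If the cores are identical or $D=1$, all flows of a coflow have the same level. In this case the term $\log m$ can be removed.

Consider one level, with $n$ lanes, and scale their speed to $1$. By Lemma~\ref{lem:median}, flows have size at most $1$ and each port has load at most $4\gamma n$. The load $L_{pf}$ of a coflow $f$ at a port $p$ is at most $B$. Let $a$ be a positive integer with
\begin{equation}\label{eq:a}
a\ge B/\lambda,\qquad a^2\lambda\log(\lambda+n/a)\ge B\log N.
\end{equation}
We will give each coflow at most $3a$ lanes. If $n\le3a$, spread every flow evenly over all lanes and apply Lemma~\ref{lem:round}. Assume from now on that $n>3a$.

Each coflow samples a set $A_f$ of $3a$ lanes. It is \emph{heavy} for a set $X$ of lanes if $|A_f\cap X|>a$. In Algorithm~\ref{alg:peel}, each port approves two thirds of every sample. The two ports of a flow then approve at least one third in common.

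\begin{algorithm}[ht]
\caption{majority-peeling-scheduling}\label{alg:peel}
\begin{algorithmic}[1]
\STATE for each coflow $f$, independently sample a uniformly random set $A_f$ of $3a$ lanes
\FOR{each port $p$}
  \STATE $X=\bigcup_fA_f$
  \WHILE{$X\ne\emptyset$}
    \STATE for $k\in X$, let $\mathcal F_k$ be the set of coflows $f$ that are heavy for $X$ and have $k\in A_f$
    \STATE choose $k\in X$ with $\sum_{f\in\mathcal F_k}L_{pf}\le1200\lambda a$; restart the algorithm if there is none
    \STATE let $p$ approve $k$ for every $f\in\mathcal F_k$, and remove $k$ from $X$
  \ENDWHILE
\ENDFOR
\STATE spread each flow $(i,j,f)$ evenly over $a$ lanes that both $i$ and $j$ approve for $f$
\STATE round this assignment by Lemma~\ref{lem:round}
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:expand}
With probability at least $1/2$, for every port $p$ and every set $X$ of lanes, the coflows that are heavy for $X$ have load at most $400\lambda|X|$ at $p$.
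\end{lem}
\begin{proof}
Let $x=|X|$. If $x\le a$, no coflow is heavy. If $x\ge n/(100\gamma)$, the bound holds for the entire load of $p$. So assume $a<x<n/(100\gamma)$, and put $\xi=n/(8x)>12\gamma\ge24$.

A coflow is heavy with probability at most $2^{3a}(x/n)^{a+1}=(x/n)\xi^{-a}$. The expected heavy load at $p$ is thus at most $4\gamma x\xi^{-a}$. By Lemma~\ref{lem:chernoff}, the bound fails for $(p,X)$ with probability at most $\xi^{-400\lambda ax/B}$. There are at most $(8\mathrm e\xi)^x\le\xi^{2x}$ sets of size $x$. Since $\lambda a/B\ge1$, the failure probability for port $p$ and size $x$ is at most $2^{-\theta\varphi(x)}$, where
\[
\theta=200\lambda a/B\ge200,\qquad\varphi(x)=x\log\frac n{8x}.
\]
On $[a,n/(100\gamma)]$, we have $\varphi'\ge\log(24/\mathrm e)>1$. The sum over all integers $x>a$ in this range is therefore at most $2^{-\theta\varphi(a)}$.

The number $\xi_0=n/(8a)$ exceeds $12\gamma\ge24$. Hence $\xi_0^2\ge144\lambda$ and $\xi_0^2\ge3n/a$, so $\xi_0^2\ge\lambda+n/a$. Now~\eqref{eq:a} gives $\theta\varphi(a)\ge100\log N$. A union bound over the $2N$ ports finishes the proof.
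\end{proof}

\begin{lem}\label{lem:peel}
Algorithm~\ref{alg:peel} runs in expected polynomial time. Every coflow uses at most $3a$ lanes, and every lane has load at most $1202\lambda$ at each port.
\end{lem}
\begin{proof}
When the event of Lemma~\ref{lem:expand} occurs,
\[
\sum_{k\in X}\sum_{f\in\mathcal F_k}L_{pf}\le3a\cdot400\lambda|X|,
\]
so line 6 finds a lane. A coflow is heavy at the removal of each of the first $2a$ lanes of its sample. Each port therefore approves $2a$ of its $3a$ lanes, and line 10 is well defined. A coflow $f$ puts at most $L_{pf}/a$ on a lane at port $p$, and does so only if $p$ approved that lane for $f$. By line 6, all fractional loads are at most $1200\lambda$. Rounding adds at most $2$.
\end{proof}

\begin{thm}\label{thm:peel}
For every $\lambda\ge4$ and either objective, the following schedules can be found in expected polynomial time.
\begin{enumerate}
\item[(a)] For arbitrary coflows and speeds: width at most $3\lceil h(2)\rceil$ and cost $O(\lambda)\OPT_1$.
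\item[(b)] For degree at most $b$ and $m\ge\max\{2,(b\log N)^2\}$ identical cores: width $O(W_{\rm id})$ and cost $O(\lambda)\OPT_m$.
\item[(c)] For degree at most $b$, $m\ge2$ identical cores and any $D\ge1$: width at most three and cost $O(\min\{b,D\}(1+\log N/\log m))\OPT_D$.
\end{enumerate}
\end{thm}
\begin{proof}
The pools are disjoint, so the levels can be treated separately. By Lemmas~\ref{lem:peel} and~\ref{lem:batch}, it suffices to check~\eqref{eq:a}.

For (a), take $D=1$. Then $B\le2$, and $a=\lceil h(2)\rceil$ works at every level.

Identical cores form a single level with $n=m$. For (b), take $D=m$ and
\[
a=\Bigl\lceil\max\Bigl\{\frac b\lambda,\sqrt{\frac{2b\log N}{\lambda\log m}}\Bigr\}\Bigr\rceil.
\]
We need only $\log(\lambda+m/a)\ge\frac12\log m$. For $m\le16$, this follows from $\lambda\ge4$. For $m>16$, it follows from $a\le1+\sqrt m/4+m^{1/4}\le\sqrt m$.

For (c), take $a=1$ and $\lambda=4B(1+\log N/\log m)$.
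\end{proof}

\section{Lower Bounds}\label{sec:lower}
Consider an instance with unit weights and zero release times. Call it \emph{hard for width $\omega$} if it has a divisible schedule of makespan $1$, but every schedule of width at most $\omega$ completes fewer than half of the coflows by time $2\lambda$. For such an instance, $\OPT_\omega>\lambda\OPT_m$ under both objectives. When a construction needs fewer than $m$ cores, we make the remaining ones too slow to finish any flow by time $2\lambda$.

The first obstacle is immediate. On $m$ unit-speed cores, one coflow with $\min\{b,m\}$ unit flows at one input is hard for every width
\begin{equation}\label{eq:single}
\omega<\min\{b,m\}/(2\lambda).
\end{equation}
The next two lemmas quantify the other two obstacles.

\begin{lem}\label{lem:speeds}
If $b\le m\le N$, there is a network of $m$ cores and an instance of degree $b$ that is hard for every width $\omega<(1+b/\lambda)K/60$.
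\end{lem}
\begin{proof}
Put $\rho=\lceil16\lambda\rceil\le\lambda^4$, and let $\kappa\ge1$ be the largest integer with $b\sum_{l=0}^{\kappa-1}\rho^{2l}\le m$. Then $\lceil m/b\rceil\le2\rho^{2\kappa}$, so $K\le10\kappa$. For $0\le l<\kappa$, class $l$ consists of $b\rho^{2l}$ cores of speed $\rho^{-l}$.

There are $n=\rho^{2(\kappa-1)}$ coflows. For each $l$, partition them into blocks of $\rho^{2l}$ coflows. Give every block its own input and its own $b$ outputs. Each coflow of the block sends an \emph{$l$-flow}, of size $\rho^{-l}$, from this input to each of these outputs. In total we use $b\sum_ln\rho^{-2l}\le m\le N$ outputs. Giving each flow of a block its own core of class $l$ yields makespan $1$.

Suppose that $n'\ge n/2$ coflows finish by time $2\lambda$, and fix $l$. None of their $l$-flows uses a core slower than class $l$, since that would take time at least $\rho$. The cores faster than class $l$ have total speed at most $2b\rho^{l-1}$. By time $2\lambda$, they finish at most $4\lambda b\rho^{2l-1}$ of the $l$-flows of one block. Over all blocks, this is at most $4\lambda bn/\rho\le bn'/2$ flows.

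At least $bn'/2$ of the $l$-flows of the finished coflows therefore use class $l$. One coflow can finish at most $\min\{b,2\lambda\}$ of its $l$-flows on one such core. On average, a finished coflow thus uses at least
\[
\frac{b}{2\min\{b,2\lambda\}}\ge\frac{1+b/\lambda}6
\]
cores of class $l$. Summing over the $\kappa$ classes proves the lemma.
\end{proof}

\begin{lem}\label{lem:ports}
Let $\omega$ and $v$ be positive integers with $4\lambda\omega\le v\le m$ and $8\lambda\omega^2\log(v/\omega)\le b\log N$. Then some instance of degree at most $b$ on $v$ unit-speed cores is hard for width $\omega$.
\end{lem}
\begin{proof}
If $2\lambda\omega<b$, use~\eqref{eq:single} with $v$ cores. Otherwise put $q=\lfloor2\lambda\omega/b\rfloor+1$, so that $2\lambda\omega<qb\le4\lambda\omega\le v$. Take $n=2q\binom v\omega$ coflows. Since $v/\omega\ge16>2\mathrm e^2$,
\[
\binom nq\le\Bigl(2\mathrm e\,(\mathrm ev/\omega)^\omega\Bigr)^q\le(v/\omega)^{2\omega q}\le N.
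\]
We can therefore give every set of $q$ coflows its own input $i$. Each coflow of that set sends unit flows from $i$ to the outputs $i,i+1,\dots,i+b-1$, taken modulo $N$. The instance has degree $b$, and each port has at most $qb\le v$ flows. K\"onig's edge-coloring theorem gives a divisible schedule of makespan $1$.

Suppose that $q\binom v\omega$ coflows finish by time $2\lambda$ in a schedule of width at most $\omega$. Then $q$ of them use only cores from a common set of $\omega$ cores. At the input of these $q$ coflows, the $\omega$ cores must carry $qb>2\lambda\omega$ units by time $2\lambda$. This is impossible.
\end{proof}

\begin{thm}\label{thm:tight}
There is an absolute constant $\lambda_0$ such that the following holds for all $\lambda\ge\lambda_0$ and either objective. Let $\omega^*$ be the least width $\omega$ for which $\OPT_\omega\le\lambda\OPT_m$ on every instance of degree at most $b$.
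\begin{enumerate}
\item[(a)] If $m\le N$ and the $m$ speeds range over all possibilities, then $\omega^*=\Theta(W)$.
\item[(b)] If the cores are identical and $m\ge\max\{2,(b\log N)^2\}$, then $\omega^*=\Theta(W_{\rm id})$.
\end{enumerate}
\end{thm}
\begin{proof}
For the upper bounds, apply Theorems~\ref{thm:main}(a) and~\ref{thm:peel}(b) with $\lambda/C$ in place of $\lambda$, where $C$ is a large absolute constant and $\lambda_0=4C$. This changes $W$ and $W_{\rm id}$ by constant factors. For the lower bounds, recall that $\omega^*\ge1$.

(a) If $b>m$, then~\eqref{eq:single} gives $\omega^*=\Omega(1+m/\lambda)$, as required. If $b\le m$, Lemma~\ref{lem:speeds} gives $\omega^*=\Omega((1+b/\lambda)K)$. Moreover, every positive integer $\omega\le\min\{m/(4\lambda),h(b)/5\}$ satisfies the hypotheses of Lemma~\ref{lem:ports} with $v=\lceil4\lambda\omega\rceil$, because $v/\omega\le\lambda^3$. Together these bounds give $\omega^*=\Omega(W)$.

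(b) By~\eqref{eq:single}, $\omega^*\ge b/(2\lambda)$. A positive integer $\omega$ with $8\lambda\omega^2\log m\le b\log N$ has $4\lambda\omega\le b\log N\le m$. Lemma~\ref{lem:ports} with $v=m$ excludes every such width.
\end{proof}

For $b=1$, the instance of Lemma~\ref{lem:ports} makes $\LP(1)$ feasible with $D=1$. Hence no rounding of this relaxation can improve the order of the width in Theorem~\ref{thm:peel}(a). We also prove a weaker bound for all efficient algorithms. It adapts the clique reduction of Chekuri and Khanna~\cite{CK}; see also~\cite{Sandeep}.

We use the following theorem of Khot and Ponnuswami~\cite{KP}. For every $\delta>0$, the chromatic number of an $n$-vertex graph cannot be approximated within $n/2^{(\log n)^{3/4+\delta}}$ unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{(\log n)^{O(1)}})$. Their reduction takes quasi-polynomial time, so the theorem also excludes randomized quasi-polynomial algorithms.

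\begin{thm}\label{thm:hard}
Let $0<\epsilon<1/5$. Let $\omega=\omega(N)\in\mathbb N$ and $\lambda=\lambda(N)\ge1$ satisfy $\lambda\omega^2\le(\log N)^{1/5-\epsilon}$ for large $N$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{(\log n)^{O(1)}})$, no expected polynomial-time algorithm always finds a schedule of width at most $\omega$ and makespan at most $\lambda\OPT_1$. This holds even for identical cores and degree one.
\end{thm}
\begin{proof}
Let $G$ be a graph on $n$ vertices, with $n$ large. Put $N=2^{\lceil(\log n)^{5/4}\rceil}$, $\Delta=\lambda\omega^2\le(\log n)^{1/4-\epsilon}$ and $q=\lfloor\lambda\omega\rfloor+1$. Then $\omega q\le2\Delta$ and $n^q\le N$. Give every $q$-clique its own input and output. Each vertex becomes a coflow with one unit flow for each $q$-clique containing it, and empty coflows are omitted.

Run the algorithm on $k$ unit-speed cores for every $k\le n$. For $k=\chi(G)$, we have $\OPT_1\le1$. Classify the vertices by the set of cores they use, putting omitted vertices in any class. There are at most $k^\omega$ classes. No class contains a $q$-clique, since $q>\lambda\omega$.

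In a graph with $n'$ vertices and no $q$-clique, an independent set of size at least $(n')^{1/q}/2$ can be found in polynomial time. Use the greedy algorithm if all degrees are below $(n')^{1-1/q}$, and otherwise recurse on a largest neighborhood with $q-1$ in place of $q$. Repeated removal of such sets colors each class with $O(n^{1-1/q}\log n)$ colors.

Return the best coloring found, or the trivial $n$-coloring if that is better. If $\chi(G)\le n^{1/(2\omega q)}$, we use $O(n^{1-1/(2q)}\log n)$ colors. Otherwise the trivial coloring has ratio at most $n^{1-1/(2\omega q)}$. In both cases the ratio is $O(n^{1-1/(4\Delta)}\log n)$, which is at most $n/2^{(\log n)^{3/4+\epsilon/2}}$ for large $n$. The expected running time is quasi-polynomial, even if we try all $q\le(\log n)^{1/4}$ instead of computing $q$. This contradicts~\cite{KP}.
\end{proof}

\section{Results and Discussion}\label{sec:results}
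Table~\ref{tab} compares the guarantees, with $\lambda$ a constant in our results.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\hline
Source & Restriction & Width & Ratio & Against\\
\hline
\cite{Chen22} & none & $1$ & $O(m(\log m/\log\log m)^2)$ & $\OPT_1$\\
\cite{HS} & makespan & $1$ & $O(\log N/\log\log N)$ & $\OPT_1$\\
Thm.~\ref{thm:peel}(a) & none & $O(\sqrt{\log N})$ & $O(1)$ & $\OPT_1$\\
Thm.~\ref{thm:peel}(c) & identical, $m\ge2$ & $3$ & $O(1+\log N/\log m)$ & $\OPT_1$\\
\hline
\cite{Chen22} & none & $m$ & $O(\log m/\log\log m)$ & $\OPT_m$\\
\cite{Chen26} & none & $m$ & $3$ (makespan), $32$ (weighted) & $\OPT_m$\\
Thm.~\ref{thm:main}(a) & degree $b$ & $O(b\log(2+\frac mb)+\sqrt{b\log N})$ & $O(1)$ & $\OPT_m$\\
\hline
Cor.~\ref{cor:true} & $D\ge\log(Nm)$ & $D$ & $O(1)$ & $\OPT_D$\\
\hline
\end{tabular}
\caption{Width and approximation ratio.}\label{tab}
\end{table}

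For bounded degree, the constant ratio of~\cite{Chen26} is retained while the width drops from $m$ to $O(\log m+\sqrt{\log N})$. Our constant is much larger, and we have not optimized it. When the width is unrestricted, the algorithm of~\cite{Chen26} remains preferable.

The effect of heterogeneity is clearest for $b=1$ and $m=N$. On identical cores, three cores per coflow come within a constant factor of the divisible optimum. For the worst choice of speeds, $\Theta(\log m)$ cores per coflow are needed, and Lemma~\ref{lem:speeds} shows that any fixed width loses a factor polynomial in $m$. For fixed $N$ and large $m\le N$, adding identical cores thus lowers the required width, while adding cores of new speeds can raise it.

\section{Concluding Remarks}\label{sec:end}
For $m\le N$, the quantity $W$ in~\eqref{eq:W} is, up to an absolute constant, the worst-case number of cores that a coflow needs in order to stay within a factor $\lambda\ge\lambda_0$ of the divisible optimum. Three questions remain open. First, our majority argument needs three cores, and we do not know whether Theorem~\ref{thm:peel}(c) holds with two. Second, the least width at which the indivisible makespan can be approximated efficiently within a constant lies between $(\log N)^{1/10-\epsilon}$, under the assumption of Theorem~\ref{thm:hard}, and $O(\sqrt{\log N})$. Third, Theorem~\ref{thm:tight}(a) concerns the worst speeds, and it would be useful to know the required width for each given speed vector.

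\end{document}
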